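# The complexity of a bundle filter method on an arbitrary polytope in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bundle filter method is given for minimizing a nonsmooth convex function over a polytope subject to a nonsmooth convex constraint. It detects infeasibility finitely, and otherwise all its accumulation points are solutions. No constraint qualification is needed. With suitable trial points, its error after $T$ evaluations is $O(\Gamma_\alpha T^{-\alpha})$ for every positive $\alpha\neq1$, where $\Gamma_\alpha$ is a shattering constant of the polytope and the norm. The hidden factor depends only on $\alpha$.

Among deterministic methods, $\Gamma_\alpha$ is optimal up to such a factor. For $\alpha>1$ this holds in the usual Lipschitz model, and for $\alpha<1$ it holds for a local measure of accuracy. At $\alpha=1$ the corresponding bound is false. Only evaluations are counted, not arithmetic operations.

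**Keywords:** Nonsmooth optimization, bundle method, filter method, oracle complexity.

## 1 Introduction

We study how many evaluations are needed to solve

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\le 0,\quad x\in X .$$

The assumptions are those of Fletcher and Leyffer [8].

**A1** $X\subset\mathbb R^n$ is a polytope with more than one point.

**A2** $f,c:\mathbb R^n\to\mathbb R$ are convex.

**A3** An *evaluation* at $z\in X$ returns $f(z)$, $c(z)$ and arbitrary subgradients $g\in\partial f(z)$, $a\in\partial c(z)$.

An arbitrary norm $\|\cdot\|$ is fixed throughout.

The main theorem of [8, Theorem 4.6] says that a trust-region bundle filter method either finds a solution, fails in its restoration phase, or accumulates at Fritz-John points. It gives no rate. Moreover, if $\min_{\mathbb R^n}c=0$, every feasible point is a Fritz-John point. A proximal bundle filter method was later developed by Karas et al. [9]. Level methods give the rate $T^{-1/2}$ in the Euclidean norm; see Lemaréchal, Nemirovskii and Nesterov [10] and Deng, Lan and Lin [7].

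The best rate depends on the shape of $X$. Srebro and Sridharan [21] bounded it from below by the fat-shattering dimension, and Sridharan [22, Section 10.1.2] asked whether this dimension determines it. The closest work to ours is that of Bullins, Guzmán, Martínez-Rubio and Molina [5], on problems without the constraint $c$. They give a general upper bound in terms of the *sequential* fat-shattering dimension. It matches the lower bound up to logarithms for $\ell_p$ balls with $\ell_q$ norms, among other examples, and the rates derived there are no faster than $1/T$. Efficient methods for such balls appear in [14]; see also [12].

We determine the best constant in every power rate $T^{-\alpha}$ with $\alpha\ne1$, for every polytope and every norm, up to a factor that depends only on $\alpha$.

* For $\alpha>1$ the constant is given by ordinary fat-shattering. This answers Sridharan's question affirmatively for power rates faster than $1/T$. For $\alpha\le1$ we show that the answer is negative.
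* For $\alpha<1$ it is given by sequential fat-shattering, with no logarithmic loss. Here the lower bound uses the local accuracy measure of Section 2. We do not prove it in the usual Lipschitz model.
* For $\alpha=1$ the worst loss relative to sequential fat-shattering, in the local measure, lies between $\ln T/\ln\ln T$ and $\ln^2T$. We do not close this gap.

One algorithm attains all these rates for (P). It uses no Lipschitz constants, penalty parameter or restoration phase. Unlike the method of [8], it keeps all cuts and replaces the trust region by a shift of the objective cuts. Its convergence needs only linear programs. The rates need specially chosen trial points, which we do not claim can be computed efficiently. All lower bounds concern deterministic methods.

Section 2 introduces deep cuts and proves the lower bounds. Section 3 states the method, and Section 4 proves convergence and the upper bounds.

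## 2 Deep cuts and lower bounds

Let $\|\cdot\|_*$ be the dual norm and $H$ its unit ball. The Euclidean norm is written $|\cdot|$. Let $L_c$ be the largest dual norm of a subgradient of $c$ on $X$.

Suppose (P) is feasible, with optimal value $f^*$. We call $x\in X$ a *$\rho$-solution* if

$$c(x)\le L_c\rho\qquad\text{and}\qquad f(x)\le\max_{\|v\|\le\rho}f(y+v)\quad\text{for every feasible }y. \tag{2.1}$$

This measure of the objective error follows Nesterov [17, Section 3.2]. It implies $f(x)-f^*\le L_f\rho$ whenever $f$ is $L_f$-Lipschitz on the ball of radius $\rho$ about some solution.

A *$\rho$-cut* of $K\subset X$ at $z\in X$ is a set

$$K\cap\{x: u^T(x-z)\le-\rho\},\qquad u\in H .$$

Consider the game in which we choose $z\in X$ and an opponent replaces $K$ by a $\rho$-cut at $z$. Let $N_\rho(K)$ be the least number of rounds in which we can force $K$ to become empty. It is finite, because points chosen in the successive sets are at least $\rho$ apart. It is nondecreasing in $K$ and nonincreasing in $\rho$. An optimal first move is called a *centre* of $K$. Define

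$$r_T=\inf\{\rho>0: N_\rho(X)\le T\}.$$

Next take a complete binary tree of depth $k$ whose internal nodes carry affine functions with gradients in $H$. Each sign vector $e\in\{\pm1\}^k$ selects a path with functions $\ell_1,\dots,\ell_k$, where $\ell_t$ depends only on $e_1,\dots,e_{t-1}$. The tree has *margin $s$* in $X$ if for every $e$ there is $x_e\in X$ with

$$e_t\ell_t(x_e)\ge s,\qquad t=1,\dots,k .$$

The *tree number* $\tau_k$ is the supremum of these margins. The *cube number* $\sigma_k$ is the same supremum over trees with a single function on each level. These are the inverse functions of the sequential [19] and the ordinary fat-shattering dimension. Both are nonincreasing in $k$. Bisecting a segment shows that $\tau_k>0$.

In the lower bounds, the output of a method counts as one of its trial points. Part (c) below is the bound of [21].

**Lemma 2.1** *Fix $T\ge1$ and a deterministic method.*

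*(a) $\sigma_T\le\tau_T\le r_T$.*

*(b) If $0<\rho<r_T$, there is a problem (P) for which none of the first $T$ trial points is a $\rho$-solution.*

*(c) If $s<\sigma_T$, there is a problem (P) with 1-Lipschitz $f$ for which $f-f^*\ge s$ at the first $T$ trial points.*

**Proof.** (a) Take a tree of depth $T$ and margin $s>0$. At $z_t$ the opponent picks $e_t$ with $e_t\ell_t(z_t)\le0$ and uses $u=-e_t\nabla\ell_t$. The point $x_e$ survives all $T$ of these $s$-cuts.

(b) Take $c\equiv-1$ and $\rho<\rho'<r_T$. The opponent can answer $z_1,\dots,z_T$ by $\rho'$-cuts $u_1,\dots,u_T$ that leave some point $y$. Put $f_0=0$ and

$$f_t(x)=\max\{f_{t-1}(x),\ \mu_t(u_t^T(x-z_t)+\rho'-\rho)\},\qquad\mu_t>0 .$$

Then $f_t(z_t)>0$. We can therefore choose $\mu_t$ so small that the values at $z_1,\dots,z_{t-1}$ are unchanged. Answer the $t$-th evaluation using $f_t$. All answers are valid for $f=f_T$. This function is positive at every trial point and vanishes on the ball of radius $\rho$ about $y$.

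(c) Take $c\equiv-1$ and level functions $\ell_1,\dots,\ell_T$ with margin $s$. At each trial point $z$, select an unused index $i$ maximizing $|\ell_i(z)|$, and a sign $e_i$ with $e_i\ell_i(z)\ge0$. Answer using the maximum of the functions $e_i\ell_i$ selected so far. Later functions are no larger at $z$, so the answers are valid for $f=\max_ie_i\ell_i$. We have $f\ge0$ at all trial points, while $f(x_{-e})\le-s$. □

The next two lemmas show that both inequalities in (a) can be far from equalities. The first adapts the familiar threshold example of online learning.

**Lemma 2.2** *For every $T$ there are a centrally symmetric polytope and a norm with $\sigma_k\le8/k$ for all $k$, such that every deterministic method has error at least $1/2$ at its first $T$ trial points for some 1-Lipschitz convex $f$.*

**Proof.** Let $\delta=1/(4T)$ and $n=(4T)^T$. Let $X$ be the unit $\ell_1$ ball, and let $\|x\|=\max_I|\sum_{i\in I}x_i|$, where $I$ ranges over intervals of indices.

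Take $k$ level functions with margin $s$, and let their gradients be the rows of $U$. Each row, preceded by a zero, has total variation at most 2. Start from a zero column and scan the columns of $U$. Mark a column when its $\ell_1$ distance from the last marked one (initially the zero column) exceeds 4. Fewer than $k/2$ columns are marked.

Let $v$ be an extreme point of the set of vectors in $[-1,1]^k$ orthogonal to the marked columns. More than $k/2$ of its entries are $\pm1$, and $|v^TUx|\le4$ on $X$. For $e=\operatorname{sign}v$, with zeros given either sign, we get $sk\le v^TU(x_e-x_{-e})\le8$.

For the lower bound put $I_0=\{1,\dots,n\}$. At $z_t$, split $I_{t-1}$ into $4T$ equal intervals and let $I_t$ be one on which $z_t$ has $\ell_1$ mass at most $\delta$. Let

$$f(x)=\max_{1\le t\le T}\Big(-\sum_{i\in I_t}x_i-2\delta t\Big).$$

At $z_t$ no later piece exceeds piece $t$, so the evaluations can be answered as they arrive. Finally $f(z_t)\ge-\delta(2T+1)$ and $\min_Xf\le-1-2\delta$. □

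**Lemma 2.3** *For the maximum norm and every integer $L\ge2$ there is a polytope with $\tau_k\le4096/k$ for all $k$, and with $r_T\ge L/(4T)$ for some $T$ between $L^{L+1}/2$ and $L^{L+1}$.*

**Proof.** Put $d=L^L$ and $m_l=L^{l-1}$. A node of depth $l\le L$ is a sequence $(S_1,\dots,S_l)$ of subsets of $\{1,\dots,d\}$, where $S_j$ has $m_j$ elements. Each node of depth less than $L$ owns a separate block of $d$ coordinates. A leaf $(S_1,\dots,S_L)$ defines the vector equal to $\mathbf 1_{S_l}/m_l$ in the block of $(S_1,\dots,S_{l-1})$, for each $l$, and zero elsewhere. Let $X$ be the convex hull of these vectors.

*The cutting game.* Let $\rho=1/(2d)$. The opponent keeps all leaves that extend $(S_1,\dots,S_{l-1})$ and have $S_l\subset R$. At the start of each block, $R=\{1,\dots,d\}$.

If $z_i\ge\rho$ for some coordinate $i\in R$ of the current block, he cuts along that coordinate and removes $i$ from $R$. Otherwise he uses $u=-\mathbf 1_R/\#R$, which loses none of the kept leaves. When $\#R=m_l$, he sets $S_l=R$ and passes to the next block. He survives $T=\sum_l(d-m_l)\ge Ld/2$ rounds, so $r_T\ge1/(2d)\ge L/(4T)$.

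*Sparsity.* Represent $x\in X$ by a probability distribution on the leaves, and fix $s>0$. Call a node of depth $l<L$ *heavy* if its probability is at least $sm_{l+1}$. Leaves are not heavy. Parents of heavy nodes are heavy, and coordinates of size at least $s$ occur only in blocks of heavy nodes.

There are at most $1/(sm_{l+1})$ heavy nodes of depth $l\ge1$. Their last sets $S_l$ cover at most $1/(sL)$ coordinates, and hence at most $1/s$ over all depths. The other coordinates in heavy blocks receive mass only from non-heavy children of heavy nodes. These children have disjoint sets of leaves, so this mass is at most 1. Thus at most $2/s$ coordinates of $x$ are at least $s$, and its $j$-th largest coordinate is at most $2/j$.

*Tree numbers.* Take a tree of depth $k$ and margin $s\ge4/k$. Keep only the $k$ largest coordinates of each $x_e$. The resulting vectors $x'_e$ have margin $s/2$. Let $e$ be uniformly random and put $y=x'_e+\zeta$, where $\zeta$ has independent Cauchy coordinates of scale $s/2$.

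For $u\in H$, the variable $u^T\zeta$ is Cauchy with scale at most $s/2$. Given $e_1,\dots,e_{t-1}$, the sign of $\ell_t(y)$ therefore equals $e_t$ with probability at least $3/4$. By Fano's inequality and the chain rule, the mutual information satisfies $I(e;y)\ge k/8$.

On the other hand, $I(e;y)$ is at most the largest relative entropy of $x'_e+\zeta$ with respect to $\zeta$, over fixed $e$. Shifting a standard Cauchy density by $b$ multiplies it by at most $(1+|b|)^2$. Hence

$$\frac k8\le2\sum_{j\le k}\ln\Big(1+\frac4{js}\Big)\le 4\sum_{j\le k}(js)^{-1/2}\le8\sqrt{k/s},$$

which gives $s\le4096/k$. □

## 3 A bundle filter method with deep cuts

The method works with a nonincreasing sequence of positive tolerances $\rho_k\to0$. Below, $\rho$ denotes the current one.

### 3.1 The bundle

The bundle $\mathcal B$ holds the data $f^{(i)},c^{(i)},g^{(i)},a^{(i)}$ of all trial points $z^{(i)}$. It defines the linear program

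$$LP(\rho)\quad\left\{\begin{array}{lll}\underset{\eta,\ x\in X}{\text{minimize}}&\eta\\ \text{subject to}&\eta\ge f^{(i)}+g^{(i)T}(x-z^{(i)})+\rho\|g^{(i)}\|_*,&i\in\mathcal B,\\ &0\ge c^{(i)}+a^{(i)T}(x-z^{(i)}),&i\in\mathcal B.\end{array}\right.$$

Its value is denoted by $\eta^*$, with $\eta^*=-\infty$ for the empty bundle. By convexity, every feasible point $y$ of (P) satisfies the constraint cuts, and

$$\eta^*\le\max_{\|v\|\le\rho}f(y+v). \tag{3.1}$$

### 3.2 The filter

Put $h^{(i)}=\max\{0,c^{(i)}\}$. A trial point enters the filter $\mathcal F$ unless some entry is at least as good in both $h$ and $f$. When it enters, the entries it dominates are removed. No envelope is needed.

Let $\hat L=\max_{i\in\mathcal B}\|a^{(i)}\|_*\le L_c$. The filter supplies the level

$$\phi=\min\{f^{(j)}: j\in\mathcal F,\ h^{(j)}\le\rho\hat L\}, \tag{3.2}$$

with $\phi=+\infty$ if no entry qualifies. For fixed $\rho$, the level never increases.

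### 3.3 Null steps

Let $K$ be the set of $x\in X$ that satisfy the constraints of $LP(\rho)$ with $\eta=\phi$. If $\eta^*<\phi$, then $K$ is nonempty and a null step is taken. We consider two rules for its trial point.

* The *LP rule* takes a solution of $LP(\rho)$, or any point of $X$ if the bundle is empty.
* The *central rule* takes a centre of $K$.

Neither rule requires further evaluations.

### 3.4 The algorithm

Start with $k=0$ and with empty bundle and filter.

1. Set $\rho=\rho_k$. If $LP(\rho)$ is inconsistent, stop and report that (P) is infeasible.
2. If $\eta^*<\phi$, evaluate a trial point, update the bundle and the filter, and return to 1 (*null step*).
3. Otherwise let $x^{(k)}$ be a filter point attaining (3.2), increase $k$, and return to 1 (*serious step*).

## 4 Convergence analysis

Lemmas 4.1 and 4.2 reduce the analysis to estimating $r_T$. Lemma 4.3 does this for slow rates, and Lemmas 4.4 to 4.6 do it for fast rates. Theorem 4.7 collects the results.

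**Lemma 4.1** *For each $k$, either rule takes finitely many null steps. The central rule takes at most $N_{\rho_k}(X)$.*

**Proof.** For fixed $k$ the sets $K$ decrease. Consider a null step at $z$, with subgradients $g$ and $a$, that is followed by another null step with the same $k$. We use the updated values of $\hat L$ and $\phi$.

If $c(z)>\rho\hat L$, then $a\ne0$, since otherwise the LP would be inconsistent. The new set $K$ satisfies $a^T(x-z)\le-\rho\|a\|_*$.

If $c(z)\le\rho\hat L$, then $\phi\le f(z)$, because some filter entry is at least as good as $z$. Here $g\neq0$, since otherwise $\eta^*\ge f(z)\ge\phi$. The new set $K$ satisfies $g^T(x-z)\le-\rho\|g\|_*$.

In both cases the new set is nonempty and lies in a $\rho$-cut of the old one at $z$. Under the central rule, $N_\rho(K)$ therefore drops by at least one and stays positive. Under the LP rule, the trial points are at least $\rho$ apart in the compact set $X$. □

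**Lemma 4.2** *If (P) is infeasible, the algorithm stops after finitely many steps. Otherwise it never stops, and each $x^{(k)}$ is a $\rho_k$-solution.*

**Proof.** If (P) is infeasible, then $\rho_kL_c<\min_Xc$ for large $k$. For such $k$ we have $\phi=\infty$, so no serious step is possible. By Lemma 4.1 the algorithm stops.

If (P) is feasible, the LP is always consistent. At a serious step, $c(x^{(k)})\le\rho_kL_c$ and $f(x^{(k)})=\phi\le\eta^*$. Now (3.1) gives (2.1). □

The next proof uses the minimax theorem and a second sample, as in [5, 19]. Its counting argument adapts Littlestone's algorithm [11] and the experts of [2]. Related bounds for adversarial $\epsilon$-nets appear in [1].

**Lemma 4.3** *For every $T\ge1$,*

$$r_T\le\frac{28}T\sum_{k=1}^T\tau_k\ln\frac{\mathrm eT}k .$$

**Proof.** Suppose $N_\rho(X)>T$. We bound $\rho$ by the right-hand side.

Let $N_\rho(K)>t\ge1$. For each $z\in X$ there is a function $\ell(x)=u^T(x-z)+\rho$, with $u\in H$, such that $N_\rho(K\cap\{\ell\le0\})>t-1$. By compactness, finitely many of these functions have maximum at least $\rho/2$ throughout $X$. By the minimax theorem, some distribution on them satisfies $\mathbb E\,\ell(x)\ge\rho/2$ for all $x\in X$.

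Starting from $K=X$, draw $\ell_t$ from such a distribution and replace $K$ by $K\cap\{\ell_t\le0\}$, for $t=1,\dots,T$. In each round also draw an independent copy $\ell'_t$, which is not used for cutting. The final set is nonempty. Choose a point $x$ in it, as a function of $\ell_1,\dots,\ell_T$. Then $\mathbb E\,\ell'_t(x)\ge\rho/2$, and so

$$\frac{T\rho}2\le\int_0^\infty\mathbb E M(s)\,ds,\qquad M(s)=\#\{t:\ell'_t(x)\ge s\}. \tag{4.1}$$

Fix $s>0$ and put $d=\#\{k\le T:2\tau_k\ge s\}$. We claim that

$$\mathbb EM(s)\le\psi(d),\qquad\text{where }\psi(d)=7d\ln(\mathrm eT/d),\quad\psi(0)=0. \tag{4.2}$$

This is trivial if $d=T$. Each $\ell'_t$ is nonpositive somewhere on $X$, so $\ell'_t(x)\ge s$ implies $2\tau_1\ge s$. This settles $d=0$.

Now let $0<d<T$. For $V\subset X$, let $D(V)$ be the greatest depth of a tree with margin $s/2$ in $V$, with $D(\emptyset)=-1$. Then $D(X)\le d$. Say that $V$ *flags* $\ell$ if $D(V\cap\{\ell\le0\})<D(V)$. If a nonempty $V$ does not flag $\ell$, then $D(V\cap\{\ell\ge s\})<D(V)$. Otherwise two trees of depth $D(V)$ could be joined under the root $\ell-s/2$.

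Each word $v\in\{*,0,1\}^T$ defines a sequence of sets, starting from $V=X$. After round $t$, intersect $V$ with $\{\ell_t\le0\}$ if $v_t=0$, with $\{\ell'_t\ge s\}$ if $v_t=1$, and leave it unchanged if $v_t=*$. Let $F_v$ and $F'_v$ count the rounds in which the current $V$ flags $\ell_t$ and $\ell'_t$, respectively. Given the past, these two events are independent and have the same probability $p$. Since $(1+p/2)(1-p/2)\le1$,

$$\mathbb E\big[(3/2)^{F'_v}\,2^{-F_v}\big]\le1 . \tag{4.3}$$

For each outcome, construct one word as follows. Put $v_t=0$ if $\ell_t$ is flagged. Failing that, put $v_t=1$ if $\ell'_t(x)\ge s$ and $\ell'_t$ is not flagged. In all other cases put $v_t=*$.

The point $x$ stays in $V$, and each letter other than $*$ lowers $D(V)$. So the word has at most $d$ such letters, and it satisfies $F_v\le d$ and $M(s)\le F'_v+d$. At most $(2\mathrm eT/d)^d$ words have at most $d$ such letters. Summing (4.3) over them gives

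$$\mathbb E\,(3/2)^{M(s)}\le(6\mathrm eT/d)^d ,$$

and Jensen's inequality yields (4.2).

By (4.2), the integral in (4.1) is at most $\sum_{k\le T}2\tau_k(\psi(k)-\psi(k-1))$. Concavity gives $\psi(k)-\psi(k-1)\le\psi(k)/k$, and the lemma follows. □

For fast rates we construct a Euclidean structure suited to both $X$ and the norm. Call a positive definite matrix $\Sigma$ *admissible* if $u^T\Sigma u\le1$ for all $u\in H$. The admissible matrices form a bounded convex set. The change of variables $x\mapsto\Sigma^{-1/2}x$, $u\mapsto\Sigma^{1/2}u$ preserves cuts and cube numbers, and it places $H$ in the Euclidean unit ball.

Let $\xi$ be a standard Gaussian vector. For a nonempty bounded set $K$ put

$$w(K)=\mathbb E\sup_{x\in K}\xi^Tx,\qquad G(K)=\mathbb E\sup_{x\in K}\big(\xi^Tx-\tfrac12|x|^2\big),$$

$$W(K)=(2\pi)^{-n/2}\int \mathrm e^{-\operatorname{dist}(y,K)^2/2}\,dy ,$$

where the distance is Euclidean. The Wills functional $W$ is monotone, subadditive under unions, and at least 1. From now on $C$ denotes a constant that depends only on $\alpha$ and may change between occurrences. We use four published facts.

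* **F1** (Grünbaum's inequality, see [13].) A log-concave density gives mass at least $1/\mathrm e$ to every closed halfspace containing its mean.
* **F2** (McMullen [15], see also [16].) For compact convex $K$, $\ln W(K)\le w(K)$.
* **F3** (Sudakov's inequality, see [18].) A bounded set $K$ can be covered by at most $\exp(Cw(K)^2/\delta^2)$ Euclidean balls of radius $\delta$.
* **F4** (Rudelson and Vershynin [20].) If a class of functions has fat-shattering dimension at most $(\Gamma/s)^{1/\alpha}$ at every scale $s>0$, then its metric entropy at scale $s$ in $L_2(\mu)$ is at most $C(\Gamma/s)^{1/\alpha}$, for every finitely supported probability measure $\mu$.

We apply F4 with the uniform measure on $m$ points. If $\sigma_k(Q)\le\Gamma k^{-\alpha}$ for all $k$, and $U$ has $m$ rows in $H$, it shows that $UQ$ is covered by $\mathrm e^{Cm}$ Euclidean balls of radius $\Gamma m^{-\alpha}\sqrt m$.

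The next lemma cuts at the centroid of a smoothed set. Centroids of enlarged sets are used in a similar way in [4].

**Lemma 4.4** *If $\Sigma$ is admissible, then $N_3(X)\le1+3\ln W(\Sigma^{-1/2}X)$.*

**Proof.** Change variables so that $\Sigma=I$. For nonempty compact convex $K\subset X$, let $\mu_K$ have density proportional to $\mathrm e^{-\operatorname{dist}(y,K)^2/2}$. This density is log-concave. The gradient of $\operatorname{dist}(y,K)^2/2$ is the 1-Lipschitz map $y-\Pi_Ky$, where $\Pi_K$ is the projection onto $K$. Integration by parts under $\mu_K$ gives

$$\mathbb E(y-\Pi_Ky)=0,\qquad\mathbb E\big(u^T(y-\Pi_Ky)\big)^2\le1\quad(u\in H).$$

In particular, the mean $z$ of $\mu_K$ lies in $K$.

Let $K'$ be a nonempty 3-cut of $K$ at $z$, with normal $u$. If $u^T(y-z)\ge0$, then $u^T(y-\Pi_{K'}y)\ge3$. This event has $\mu_{K'}$-probability at most $1/9$. Since $K'\subset K$, F1 gives

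$$\tfrac89W(K')\le W(K)\,\mu_K\{u^T(y-z)<0\}\le(1-1/\mathrm e)W(K).$$

Hence $W(K')\le \mathrm e^{-1/3}W(K)$. As $W\ge1$, at most $3\ln W(X)$ successive cuts can leave a nonempty set. □

It remains to choose $\Sigma$. Dadush et al. [6] relate the Gaussian width in an optimal ellipsoid to determinants, with a loss of powers of $\ln n$. We follow their plan with $G$ in place of the width. The maximizer in $G$ is Lipschitz in $\xi$, and this allows a form of Pisier's semigroup argument [18] with no dependence on $n$.

**Lemma 4.5** *Let $\alpha>1$ and $\Gamma>0$. Let $Q$ be a polytope with $\sigma_k(Q)\le\Gamma k^{-\alpha}$ for all $k$, and put $Y=Q-Q$. Then $G(\Sigma^{-1/2}Y)$ is nonincreasing in $\Sigma$ in the semidefinite order, and some admissible $\Sigma$ satisfies*

$$G(\Sigma^{-1/2}Y)\le C\,\Gamma^{1/\alpha}.$$

**Proof.** *Step 1: the derivative.* The maximizer in $G(Y)$ is $p(\xi)=\Pi_Y\xi$. This map is odd, and its Jacobian is almost everywhere symmetric with $0\preceq Dp\preceq I$. Put

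$$J=\mathbb E\,p\xi^T=\mathbb E\,Dp,\qquad B=J-\mathbb E\,pp^T .$$

The Gaussian Poincaré inequality gives

$$\mathbb E(v^Tp)^2\le\mathbb E|Dp\,v|^2\le v^TJv\le|v|^2 , \tag{4.4}$$

so $0\preceq B\preceq J\preceq I$. By the envelope theorem, the gradient of $\Sigma\mapsto G(\Sigma^{-1/2}Y)$ at $I$ is $-B/2$. Since $G$ is rotation invariant, a change of variables gives the same computation at any $\Sigma$. This proves monotonicity.

The function $\lambda\mapsto G(\lambda Y)=n/2-\frac12\mathbb E\operatorname{dist}(\xi,\lambda Y)^2$ is concave for $\lambda\ge0$, with derivative $\operatorname{tr}B$ at 1. Therefore

$$G(2Y)\le G(Y)+\operatorname{tr}B. \tag{4.5}$$

*Step 2: an optimal matrix.* For $t>0$ and $0<\epsilon\le1$, let $\Phi(t)$ be the minimum of

$$G(t\Sigma^{-1/2}Y)-\tfrac\epsilon2\ln\det\Sigma$$

over admissible $\Sigma$. The last term ensures that the minimum is attained. Change variables so that the minimizer is $I$, and let $p,J,B$ now refer to $tY$. The optimality condition is

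$$B_\epsilon:=B+\epsilon I=\sum_i\pi_iu_iu_i^T,\qquad\pi_i>0,\quad u_i\in H,\quad|u_i|=1,$$

with finitely many terms. Put $\kappa=\operatorname{tr}B_\epsilon=\sum_i\pi_i$ and $\nu=(t\Gamma)^{1/\alpha}$. We shall prove

$$\kappa\le C(\nu+n\epsilon). \tag{4.6}$$

Let $2\ge b_1\ge\dots\ge b_n>0$ be the eigenvalues of $B_\epsilon$, and fix $m\le n$. Apply the Cauchy–Binet formula to $B_\epsilon^2=\sum_i\pi_i(B_\epsilon^{1/2}u_i)(B_\epsilon^{1/2}u_i)^T$. It gives

$$b_m^{2m}\le\sum_{\#S=m}\Big(\prod_{i\in S}\pi_i\Big)\det(U_SB_\epsilon U_S^T),$$

where $U_S$ has rows $u_i^T$, $i\in S$. The products of weights sum to at most $\kappa^m/m!$. Hence one of these matrices, say $U$, satisfies

$$\Delta:=\det(UB_\epsilon U^T)^{1/m}\ge\frac{mb_m^2}{\mathrm e\kappa}. \tag{4.7}$$

*Step 3: an upper bound on $\Delta$.* Let $J_\epsilon=J+\epsilon I\succeq B_\epsilon$ and $\zeta=UJ_\epsilon\xi$. The Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality give

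$$\Delta^{2m}\le\det(UJ_\epsilon U^T)^2\le\det(UJ_\epsilon^2U^T)\det(UU^T)\le\det\operatorname{Cov}\zeta .$$

So the density of $\zeta$ is at most $(2\pi\Delta^2)^{-m/2}$. A ball of radius $\delta\sqrt m$ has volume at most $(2\pi \mathrm e\delta^2)^{m/2}$, and therefore contains $\zeta$ with probability at most

$$(\sqrt{\mathrm e}\,\delta/\Delta)^m. \tag{4.8}$$

Choose an integer $q$ with $\beta:=\alpha q/(q+1)>1$. Let $\lambda_1,\dots,\lambda_q$ solve the Vandermonde system in which $\sum_i\lambda_i(i/q)^l$ equals 1 for $l=1$ and 0 for $2\le l\le q$. Then $\Lambda=\sum_i|\lambda_i|$ depends only on $\alpha$. For $0<\theta\le1$ and an independent copy $\xi'$ of $\xi$, put

$$P_\theta p(\xi)=\mathbb E_{\xi'}\,p\big(\theta\xi+\sqrt{1-\theta^2}\,\xi'\big),\qquad\tilde p=\frac1\theta\sum_{i=1}^q\lambda_iP_{i\theta/q}\,p .$$

Since $Y$ is convex and symmetric, $\tilde p$ takes values in $(\Lambda t/\theta)Y$.

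The operator $P_\theta$ multiplies the Hermite component of degree $l$ by $\theta^l$. The components of $p$ of degrees 0 and 1 are $0$ and $J\xi$. Thus $\tilde p-J\xi$ consists of the components of $p$ of degree above $q$, each multiplied by a factor of modulus at most $\Lambda\theta^q$. By (4.4),

$$\mathbb E|\zeta-U\tilde p|^2\le m(\Lambda\theta^q+\epsilon)^2 .$$

By F4 applied to $tQ$, the set $tUY$ is covered by $\mathrm e^{Cm}$ balls of radius $2(\nu/m)^\alpha\sqrt m$. By Markov's inequality, with probability at least $3/4$ the vector $\zeta$ lies in one of $\mathrm e^{Cm}$ fixed balls of radius

$$2\big(\Lambda(\nu/m)^\alpha/\theta+\Lambda\theta^q+\epsilon\big)\sqrt m .$$

For $m\ge\nu$ take $\theta=(\nu/m)^{\alpha/(q+1)}$. Comparison with (4.8) gives

$$\Delta\le C\big((\nu/m)^\beta+\epsilon\big). \tag{4.9}$$

*Step 4: summation.* Use $b_m\le2$ for $m<\nu$, and use (4.7) and (4.9) for the other $m$. Since $\beta>1$,

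$$\kappa\le2\nu+C\sqrt\kappa\sum_{\nu\le m\le n}\frac{(\nu/m)^{\beta/2}+\sqrt\epsilon}{\sqrt m}\le2\nu+C\sqrt\kappa\,\big(\sqrt\nu+\sqrt{n\epsilon}\big).$$

For $\nu<1$ the last step uses $\nu^{\beta/2}\le\sqrt\nu$. This proves (4.6).

By (4.5) and (4.6), $\Phi(2t)\le\Phi(t)+C((t\Gamma)^{1/\alpha}+n\epsilon)$. Summing over $t=2^{-1},\dots,2^{-j}$ shows that, for any fixed admissible $\Sigma_0$,

$$\Phi(1)\le G(2^{-j}\Sigma_0^{-1/2}Y)-\tfrac\epsilon2\ln\det\Sigma_0+C\Gamma^{1/\alpha}+Cjn\epsilon .$$

Also, $\ln\det\Sigma$ is bounded above on the admissible matrices. Taking first $j$ large and then $\epsilon$ small completes the proof. □

The last lemma bounds $W$ by local widths and covering numbers, as in Mourtada [16].

**Lemma 4.6** *If $\alpha>1$ and $\sigma_k\le\Gamma k^{-\alpha}$ for all $k$, then $r_T\le C\,\Gamma T^{-\alpha}$ for all $T\ge1$.*

**Proof.** Put $Y=X-X$. For $j\ge0$, let $\Sigma_j$ be given by Lemma 4.5 for $Q=2^{(1-j)/2}X$. The matrix $\Sigma=\sum_j2^{-j-1}\Sigma_j$ is admissible, and $\Sigma\succeq2^{-j-1}\Sigma_j$. Change variables so that $\Sigma=I$. Monotonicity gives

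$$G(2^{-j}Y)\le\gamma_j:=2^{-j/(2\alpha)}\gamma_0,\qquad\gamma_0=C\Gamma^{1/\alpha}.$$

Put $s_j=2^j\sqrt{\gamma_j}$. Then $s_j\to\infty$ and $s_j\le2s_{j-1}$. A nonempty set $E\subset X$ of Euclidean diameter at most $s_j$ has a translate inside $\{x\in Y:|x|\le s_j\}$. By the definition of $G$,

$$w(E)\le2^j\big(\gamma_j+\tfrac124^{-j}s_j^2\big)=\tfrac32s_j\sqrt{\gamma_j}.$$

For $j\ge1$, F3 therefore splits $E$ into at most $\mathrm e^{C\gamma_j}$ sets of diameter at most $s_{j-1}$.

Start from $E=X$ with $j$ large and descend to $j=0$. This covers $X$ by at most $\mathrm e^{C\gamma_0}$ sets, each of width at most $\frac32\gamma_0$. Applying F2 to their closed convex hulls and using subadditivity gives $\ln W(X)\le C\Gamma^{1/\alpha}$.

Now apply this bound and Lemma 4.4 to the polytope $(3/\rho)X$. We obtain

$$N_\rho(X)\le1+C(\Gamma/\rho)^{1/\alpha}.$$

This proves the claim for $T\ge2$. Finally, $r_1$ is at most the diameter of $X$ in $\|\cdot\|$, which equals $2\sigma_1\le2\Gamma$. □

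To state the main result, define

$$\Gamma_\alpha=\sup_{k\ge1}k^\alpha\tau_k\quad(0<\alpha\le1),\qquad\Gamma_\alpha=\sup_{k\ge1}k^\alpha\sigma_k\quad(\alpha>1).$$

**Theorem 4.7** *Let* **A1** *to* **A3** *hold, and let the norm be arbitrary.*

*(i) Under either rule, the algorithm stops after finitely many steps if and only if (P) is infeasible. Otherwise every accumulation point of $\{x^{(k)}\}$ is a global solution of (P).*

*For the remaining parts, let (P) be feasible and use the central rule with $\rho_k=2r_{2^k}$.*

*(ii) For every $T\ge1$, the algorithm produces within $T$ evaluations a serious point $\bar x$ that is a $2r_{\lceil T/4\rceil}$-solution. No deterministic method can guarantee a $\rho$-solution with $\rho<r_T$ among $T$ trial points.*

*(iii) For every positive $\alpha\ne1$ there is a constant $C_\alpha$, independent of $n$, $X$ and the norm, such that*

$$\Gamma_\alpha\le\sup_{T\ge1}T^\alpha r_T\le C_\alpha\Gamma_\alpha .$$

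*If $f$ is $L_f$-Lipschitz, then simultaneously for all such $\alpha$,*

$$f(\bar x)-f^*\le C_\alpha L_f\Gamma_\alpha T^{-\alpha},\qquad c(\bar x)\le C_\alpha L_c\Gamma_\alpha T^{-\alpha}.$$

*(iv) Let $\alpha>1$. If a deterministic method guarantees $f-f^*\le MT^{-\alpha}$ at one of its first $T$ trial points, for all $T$ and all 1-Lipschitz convex $f$, then $M\ge\Gamma_\alpha$. For $\alpha\le1$, no guarantee with $M=C_\alpha\sup_kk^\alpha\sigma_k$ is possible for all polytopes and norms.*

*(v) We always have $r_T\le28\,\Gamma_1\ln^2(\mathrm eT)/T$. For infinitely many $T$ there is a polytope on which, in the maximum norm, $r_T$ is at least a positive absolute constant times $\Gamma_1\ln T/(T\ln\ln T)$.*

**Proof.** (i) This follows from Lemmas 4.1 and 4.2, on passing to the limit in (2.1).

(ii) The tolerances are positive by Lemma 2.1(a), and they tend to zero because $N_\rho(X)$ is finite. Since $\rho_k>r_{2^k}$, Lemma 4.1 shows that $x^{(k)}$ is obtained within $2^{k+1}-1$ evaluations. The largest $k$ with $2^{k+1}-1\le T$ satisfies $2^k\ge\lceil T/4\rceil$. Lemma 4.2 gives the first claim, and Lemma 2.1(b) gives the second.

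(iii) The lower bound is Lemma 2.1(a). For $\alpha>1$ the upper bound is Lemma 4.6. For $\alpha<1$, Lemma 4.3 gives

$$r_T\le\frac{28\,\Gamma_\alpha}T\int_0^Ts^{-\alpha}\ln\frac{\mathrm eT}s\,ds\le\frac{56}{(1-\alpha)^2}\,\Gamma_\alpha T^{-\alpha}.$$

The error bounds follow from (ii) and (2.1), after enlarging $C_\alpha$.

(iv) Apply Lemma 2.1(c) for the first claim and Lemma 2.2 for the second.

(v) Apply Lemma 4.3 for the first claim and Lemma 2.3 for the second. □

**Remark 4.8** Metric entropy gives a simple bound on $\Gamma_\alpha$. A tree of depth $k$ and margin $s$ provides $2^k$ points at mutual distance at least $2s$. So if $X$ can be covered by $\exp((M/s)^{1/\alpha})$ balls of radius $s$ in $\|\cdot\|$ for every $s>0$, then $\Gamma_\alpha\le M(\ln2)^{-\alpha}$.

For example, let $X$ consist of the values, on a grid in $[0,1]$, of the convex 1-Lipschitz functions bounded by 1 in modulus. In the maximum norm its entropy is $O(s^{-1/2})$ by [3]. The method therefore solves (P) on this polytope at the rate $O(T^{-2})$, however fine the grid.

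## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[3] E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[4] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[6] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[7] Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

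[8] R. Fletcher and S. Leyffer. A bundle filter method for nonsmooth nonlinear optimization. Report NA/195, University of Dundee, 1999.

[9] E. Karas, A. Ribeiro, C. Sagastizábal and M. Solodov. A bundle-filter method for nonsmooth convex constrained optimization. *Mathematical Programming*, 116:297–320, 2009.

[10] C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2:285–318, 1988.

[12] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

[14] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

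[15] P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111:47–53, 1991.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[19] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

[20] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

[21] N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.

[22] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago, 2012.
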